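# The Approximation Threshold of Committee Polyhedral Separability of Sets in General Position

Claude

*Autonomous unpublished manuscript*

**Abstract.** Any two disjoint sets consisting of $m$ points in general position in $\mathbb{Q}^n$ can be separated in polynomial time by an affine committee of at most $\mu(m,n)\leqslant m/n+2$ members, where $\mu$ is a classical bound that ignores the structure of the sets. It is shown that improving on this bound by even one member is NP-hard, even if a committee of three members exists. It is also shown that the minimum affine separating committee (MASC) problem is NP-hard to approximate within $m^{1-\varepsilon}$. For sets in general position in dimension $n=\lceil m^\alpha\rceil$, the best polynomial-time ratio is asymptotically $m/(3n)$. This holds for $1/2<\alpha<1$ unless $P=NP$, and for all $0<\alpha<1$ unless $NP=ZPP$.

**Keywords:** committees, polyhedral separability, general position, hardness of approximation.

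## 1. Introduction

The MASC problem asks for the smallest number of affine functions whose majority vote separates two finite sets. Khachay and Poberii (2009) proved that it remains NP-hard for sets in general position. They also drew attention to the gap between the lower bound of order $\log\log\log m$ on its approximation ratio (Khachai, 2008) and the upper bound $O(m)$. The unconditional guarantee of their algorithm is a committee of at most
$$\mu(m,n)=2\left\lceil\frac{\lfloor (m-n)/2\rfloor}{n}\right\rceil+1$$
members, however small the optimum may be.

For fixed $n$, boosting gives the ratio $O(\sqrt{m\ln m/n})$ (Mazurov and Khachai, 2013; Khachay, 2015), but the running time is exponential in $n$. When $n$ is part of the input, the theorem of Khot and Saket (2011) on learning two halfspaces excludes constant ratios unless $NP=RP$. Stronger bounds are known when the output must be an *intersection* of halfspaces (Alekhnovich *et al.*, 2008; Gottlieb *et al.*, 2018), but they do not apply to committees. Polynomial lower bounds for committees follow from the hardness of learning under cryptographic assumptions (Klivans and Sherstov, 2009; Tiegel, 2024).

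This leaves the question whether an efficient algorithm can profit at all from the existence of a small committee. The following results are obtained below, all for sets in general position with $n$ part of the input.

1. It is NP-hard to distinguish instances with optimum at most 3 from instances with optimum *exactly* $\mu(m,n)$ (Section 4).
2. For $n=\lceil m^\alpha\rceil$, it is NP-hard to distinguish a constant optimum from an optimum of at least $(1-\varepsilon)m/n$. Hence the ratio $m^{1-\varepsilon}$ is unattainable unless $P=NP$, which closes the above gap (Section 4).
3. The constant in the second result equals 3 for $\alpha>1/2$. Under randomized reductions it equals 3 for every $\alpha>0$ (Section 5).

The second and third results remain valid if the majority vote is replaced by an arbitrary Boolean rule.

## 2. Definitions, Problems, and Known Results

Write $\mathbb{N}_m=\{1,\dots,m\}$. Logarithms are binary, and $[\,\cdot\,]$ denotes the indicator of a condition. Throughout, $A,B\subset\mathbb{Q}^n$ are disjoint and $m=|A\cup B|>n$.

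DEFINITION 1. A sequence $(f_1,\dots,f_q)$ of affine functions is a *committee separating* $A$ and $B$ if more than $q/2$ of the functions are positive at each $a\in A$, and more than $q/2$ are negative at each $b\in B$. The least such $q$ is denoted by $\mathrm{opt}(A,B)$.

The optimum is odd, since any one member can be deleted from a committee of even size. A set is in *general position* if any $n+1$ of its points are affinely independent.

PROBLEM 1 (MASC and MASC-GP). Given $n$, $A$, and $B$, find a separating committee with the fewest members. In MASC-GP, the set $A\cup B$ is in general position.

DEFINITION 2. An affine function *cuts* a pair of points if it is positive at exactly one of them. The least number of affine functions that together cut all pairs in $A\times B$ is denoted by $\mathrm{sep}(A,B)$.

Any Boolean combination of halfspaces that separates $A$ and $B$ uses at least $\mathrm{sep}(A,B)$ halfspaces. Thus $\mathrm{sep}(A,B)$ is a lower bound for $\mathrm{opt}(A,B)$, for the number of first-layer neurons in a correct perceptron, and for the number of hyperplanes in the polyhedral separability problem of Megiddo (1988).

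The next bound appears in Khachay and Poberii (2009, proof of Proposition 3). Constructions of this kind go back to Mazurov (1971); see also Baum (1988). The proof is recalled to show that the running time is polynomial in $n$ as well.

PROPOSITION 1. If $A\cup B$ is in general position, a separating committee of at most $\mu(m,n)$ members can be found in polynomial time.

*Proof.* For any $n$ of the points, let $H=0$ be the hyperplane through them; it contains no other point of $A\cup B$. Let $g$ be an affine function equal to $1$ at those of the $n$ points that lie in $A$ and to $-1$ at the others.

For a suitable sign and small $\tau>0$, the function $\pm H+\tau g$ makes at most $\lfloor(m-n)/2\rfloor$ errors. Take it as the first member, and cover its errors by groups of $n$ points. For each group add the corresponding functions $H+\tau g$ and $-H+\tau g$. Both are correct on the group, and their votes cancel elsewhere. ∎

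Note that $\mu(m,n)\leqslant m/n+2$, and that $\mu(qn,n)=q$ for odd $q$. The case $\mathrm{opt}=1$ is solved by linear programming. On all other instances, Proposition 1 gives the ratio $\mu(m,n)/3$.

PROBLEM 2 (Label cover). The input is a bipartite multigraph $(U,U',E)$, an alphabet $\Sigma$, and maps $\pi_e\colon\Sigma\to\Sigma$. A labeling $x\in\Sigma^{U\cup U'}$ satisfies an edge $e=(u,u')$ if $\pi_e(x_u)=x_{u'}$. Find the *value*, that is, the largest fraction of edges satisfied by one labeling.

Put $\nu=|U|+|U'|+|E|+|\Sigma|$. This number is always assumed to be sufficiently large. Three known theorems are used.

**Theorem 1** (Dinur and Steurer, 2014). *For every $c>0$, it is NP-hard to distinguish label cover instances of value $1$ from those of value at most $(\log\nu)^{-c}$.*

These instances are called *positive* and *negative*, respectively. Each reduction below takes a sufficiently large constant $c$.

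**Theorem 2** (Zuckerman, 2007; dispersers). *For every $\delta>0$ there is $C$ with the following property. Let $V$ be a large power of two, and let $1/\eta\geqslant2$ be at most polylogarithmic in $V$. In time polynomial in $V$, one can construct a map $\mathbb{N}_V\times\mathbb{N}_w\to\mathbb{N}_{V'}$ with*
$$w\leqslant \frac{C\log V}{\log(1/\eta)},\qquad V'\geqslant V^{1/C},$$
*such that the image of $X\times\mathbb{N}_w$ has at least $\eta V'$ elements whenever $|X|\geqslant V^\delta$.*

**Theorem 3** (Li, 2023; bipartite Ramsey graphs). *There are a constant $c_0$ and, for all large $l$, a polynomial-time computable function $\chi\colon\{0,1\}^l\times\{0,1\}^l\to\{\pm1\}$ that is nonconstant on $X\times Y$ whenever $|X|,|Y|\geqslant l^{c_0}$.*

## 3. The MASC-GP Problem: Geometric Construction

All the reductions pass through the following object.

DEFINITION 3. A *system* is a sequence of vectors $d,p_1,\dots,p_T\in\mathbb{Z}^N$ with $d\neq0$.

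- It is *$k$-covered* if there are linear functionals $\ell_1,\dots,\ell_k$ with coefficients in $\{0,1\}$ such that $\ell_j(d)=1$ for every $j$ and $\min_j\ell_j(p_t)=0$ for every $t$.
- It is *$h$-scattered* if every linear functional $L$ with $L(d)\neq0$ satisfies $L(p_t)=0$ for at most $h$ indices $t$.

Megiddo (1988) and Khachay and Poberii (2009) turn covering into separation by replacing each point with a few nearby points of both classes. Here each vector is replaced by a long alternating chain, perturbed along the moment curve. This yields both general position and the exact leading constant.

Let $n\geqslant N$, $\rho\geqslant2$, and $m=\rho T>n$. Embed $\mathbb{Z}^N$ in $\mathbb{Z}^n$ by appending zeros. Let $H$ be the largest absolute value of an entry of the system, and put
$$M=(N+1)!\,H^N m^{(n+2)^2}.$$
For $i\in\mathbb{N}_m$ and $t=\lceil i/\rho\rceil$, define
$$z_i=M^{3t}p_t+(-1)^iMd+(i,i^2,\dots,i^n).\tag{1}$$
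Let $A$ consist of the points with even $i$, and $B$ of those with odd $i$. The $\rho$ points with a given $t$ form the $t$th *chain*. The construction takes time polynomial in $m$ and the length of the system.

**Theorem 4.** *The set $A\cup B$ is in general position. If the system is $k$-covered, then $\mathrm{opt}(A,B)\leqslant2k-1$. If it is $h$-scattered, then*
$$\mathrm{sep}(A,B)\geqslant\frac{m-T}{n+\rho(h+N)}.\tag{2}$$

*Proof.* 1. Modulo $M$, the determinant of any $n+1$ rows $(1,z_i)$ is a Vandermonde determinant. The latter is nonzero and less than $M$ in absolute value. This proves general position.

2. Let the system be $k$-covered. Each $\ell_j$ has absolute value at most $nm^n<M$ on the last term of (1). Hence all the $\ell_j$ are positive on $A$, while at each point of $B$ at least one of them is negative. Together with $k-1$ copies of the constant $-1$, they form a separating committee.

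3. Let the system be $h$-scattered. The chains contain $m-T$ pairs of consecutive points, and all these pairs must be cut. It suffices to show that one affine function $f$ cuts at most $n+\rho(h+N)$ of them.

Let $L$ be the linear part of $f$. Then
$$f(z_i)=M^{3t}L(p_t)+(-1)^iML(d)+P(i),$$
where $P$ is a polynomial of degree at most $n$. Put
$$u_t=M^{3t}|L(p_t)|,\qquad \omega=M|L(d)|,\qquad \|P\|=\max_{i\in\mathbb{N}_m}|P(i)|.$$
By Cramer's rule, every minimal dependent subfamily of the system has a linear relation with nonzero integer coefficients whose absolute values sum to at most $M$. Divide the chains into four classes.

(a) *Chains with $u_t<4\omega$.* If such chains exist, then $L(d)\ne0$, and $|L(p_t)|<|L(d)|/M$ for each of them. The bound on relations shows that $d$ is not in the span of these $p_t$. Some functional therefore vanishes on all of them but not on $d$. So there are at most $h$ such chains.

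(b) *Chains with $u_t\geqslant4\omega$ and $u_t>2\|P\|$.* The first term of $f(z_i)$ determines its sign, so no pair is cut.

(c) *Chains with $u_t\geqslant4\omega$ and $\|P\|/M<u_t\leqslant2\|P\|$.* The corresponding vectors are linearly independent. Otherwise, the least index $t$ in a minimal dependent subfamily would satisfy
$$M^{-3t-1}\|P\|<|L(p_t)|\leqslant M\cdot2\|P\|M^{-3t-3},$$
which is impossible. So there are at most $N$ such chains.

(d) *Chains with $4\omega\leqslant u_t\leqslant\|P\|/M$.* On these chains, $|f(z_i)-P(i)|\leqslant\theta$, where $\theta=2\|P\|/M$. If $\|P\|=0$, no pair is cut.

Suppose that $\|P\|>0$ and that more than $n$ pairs are cut in these chains altogether. Then the condition $f(z_i)>0$ alternates along some of their indices $i_0<\dots<i_{n+1}$. For a suitable sign $\sigma$, it follows that $\sigma(-1)^aP(i_a)\geqslant-\theta$ for all $a$. The divided difference of $P$ of order $n+1$ vanishes, so
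$$\sum_{a=0}^{n+1}c_a(-1)^aP(i_a)=0,\qquad c_a=\prod_{b\ne a}|i_a-i_b|^{-1}\in[m^{-n-1},1].$$
Hence $|P(i_a)|\leqslant(n+1)m^{n+1}\theta$ for all $a$. Lagrange interpolation now gives
$$\|P\|\leqslant(n+1)^2m^{2n+1}\theta<\|P\|,$$
a contradiction.

Classes (a) and (c) contain at most $\rho(h+N)$ pairs, and at most $n$ pairs are cut in class (d). ∎

## 4. The MASC-GP Problem: Deterministic Reduction

By Theorem 4, it remains to construct systems in which $h+N$ is much smaller than $T$. Some preparation is needed.

DEFINITION 4. A *list assignment* for a label cover instance is a family of nonempty sets $S(u)\subseteq\Sigma$, $u\in U\cup U'$, such that $S(u')\subseteq\pi_e(S(u))$ for every edge $e=(u,u')$.

A *component* is a pair $(u,\varphi)$, where $u\in U$ and $\varphi\colon\Sigma\to\mathbb{N}_K$. It is *full* for a list assignment if $\varphi(S(u))=\mathbb{N}_K$. A *view* is a sequence of $w$ components. It is *bad* for a list assignment if none of its components is full.

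PROPOSITION 2. Fix $\delta\in(0,1)$ and $c_1\geqslant1$, and let $K$ be the least power of two with $K\geqslant(\log\nu)^{c_1}$. In polynomial time one can construct $V=\nu^{O(1)}$ views, with $V$ a power of two, such that
$$\nu\leqslant V^\delta,\qquad K^w\leqslant V^\delta,\qquad w\leqslant\log\nu.$$
If the instance is negative, then for every list assignment fewer than $V^\delta$ of these views are bad.

*Proof.* Take $C$ from Theorem 2. Put $\eta=K^{-\lceil C/\delta\rceil}$ and $\Lambda=8K^2/\eta$. Choose $c$ in Theorem 1 so that negative instances have value at most $\eta/(8\Lambda)$.

Take a pairwise independent family of at most $4\nu^2$ maps $\Sigma\to\mathbb{N}_K$. Form a component $(u,\varphi)$ for every edge $(u,u')$ and every $\varphi$ in the family. There are at most $4\nu^3$ components, counted with multiplicity.

Consider a list assignment for a negative instance. Independent uniform choices from the lists satisfy an edge $(u,u')$ with probability at least $1/|S(u)|$. Hence $|S(u)|<\Lambda$ for at most a fraction $\eta/8$ of the edges. If $|S(u)|\geqslant\Lambda$, Chebyshev's inequality shows that $\varphi(S(u))\neq\mathbb{N}_K$ with probability at most $K^2/\Lambda=\eta/8$. Thus at most a fraction $\eta/4$ of the components are not full.

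Let $V$ be the least power of two exceeding $\nu^{\max(1/\delta,\,4C)}$, and apply Theorem 2. Since $V'\geqslant\nu^4$, the set $\mathbb{N}_{V'}$ can be mapped onto the components as evenly as possible. The components that are not full then have at most $\eta V'/2$ preimages. Each $v\in\mathbb{N}_V$ determines a view, and fewer than $V^\delta$ views are bad by Theorem 2. The bounds on $K^w$ and $w$ follow from the choice of $\eta$. ∎

Put $\Omega=(\mathbb{N}_K)^w$, and consider real functions of
$$(x,y)\in\Sigma^{U\cup U'}\times\Omega^V.$$
A *pattern of type $(a,b)$* is the indicator of an assignment of values to at most $a$ labels $x_u$ and at most $b$ coordinates $y_v$. The empty pattern is the constant $1$. A product of patterns is a pattern or zero. The number of patterns of type $(a,b)$ is at most
$$\nu^{2a}(V|\Omega|+1)^b.\tag{3}$$

Let $\mathcal F(a,b)$ be their span. Choose a default value for each coordinate. The patterns that use no default value form a basis of $\mathcal F(a,b)$, and all vectors below are written in this basis. Patterns then have integer coordinates, and evaluation at a point $(x,y)$ is a functional with coefficients in $\{0,1\}$.

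A pattern is *contradictory* in either of two cases:

- it labels both ends of an edge in a way that violates the edge;
- it sets $x_u=\sigma$ and $y_v=c$, where the $i$th component of $v$ is $(u,\varphi)$ and $c_i\neq\varphi(\sigma)$.

A labeling $x^*$ of value 1 extends to a point $(x^*,y^*)$ at which all contradictory patterns vanish.

The next statement adapts the decoding of signed solutions used by Arora *et al.* (1997).

PROPOSITION 3. Let a functional $L$ on $\mathcal F(a,b)$ vanish on all contradictory patterns of type $(a,0)$. Let $\lambda$ be a pattern of type $(a-2,0)$ with $L(\lambda)\ne0$. Then the sets
$$S_\lambda(u)=\{\sigma\colon L(\lambda\,[x_u=\sigma])\ne0\}$$
form a list assignment.

*Proof.* Summation over $\sigma$ shows that the sets are nonempty. For an edge $e=(u,u')$, expand over the labels of both ends and discard the contradictory terms. This gives
$$L(\lambda\,[x_{u'}=\tau])=\sum_{\sigma\in\pi_e^{-1}(\tau)}L(\lambda\,[x_u=\sigma]),$$
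and the required inclusion follows. ∎

PROPOSITION 4. Fix $r\geqslant1$ and $\beta>\bar r/(r+\bar r)$, where $\bar r=\min(r,2)$. There is a deterministic polynomial-time construction of a system with $T\geqslant\nu$ and of a number $h$ with $h+N\leqslant T^\beta$. The system is $2^r$-covered for positive instances and $h$-scattered for negative ones.

*Proof.* 1. Apply Proposition 2 with $c_1=c_0+1$ and a small $\delta$. Put $Z=V^{\bar r}$ and $T=V^rZ$. A *test* is a tuple
$$t=(v_1,\dots,v_r,z)\in(\mathbb{N}_V)^r\times\mathbb{N}_Z.$$
Identify the tests with $\mathbb{N}_T$. Encode both the tests and the elements of $\Omega$ by strings of length $\log T$, so that $\chi(t,c)$ is defined. Note that $K\geqslant(\log T)^{c_0}$.

The ambient space is the direct sum of $2^r$ copies of $\mathcal F(2,1)$, indexed by $b\in\{\pm1\}^r$. Let $d$ equal the constant $1$ in every copy. The *generators* of a test $t$ in copy $b$ are the patterns that involve no view other than $v_1,\dots,v_r$ and satisfy one of two conditions:

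- the pattern is contradictory;
- for some $a$, it sets $y_{v_a}=c$ with $\chi(t,c)\neq b_a$.

Number the patterns of all copies as $g_1,\dots,g_J$. By (3), $N\leqslant J=O(V^{1+5\delta})$. Put $R=J^2+1$ and
$$p_t=\sum_{i\colon g_i\text{ is a generator of }t}R^{\,ti}g_i.\tag{4}$$

2. For a positive instance, let $\ell_b$ evaluate copy $b$ at $(x^*,y^*)$. Then $\ell_b(d)=1$ and $\ell_b(p_t)\geqslant0$. Equality holds when $b_a=\chi(t,y^*_{v_a})$ for all $a$. So the system is $2^r$-covered.

3. Let the instance be negative, and let $L(d)\ne0$. First count the tests for which $L(p_t)=0$ although $L$ is nonzero on some generator. Apply $L$ to (4). In absolute value, the largest term is at most $J$ times another term. Hence two distinct generators satisfy
$$J^{-1}\leqslant R^{\,t(i-i')}\,|L(g_i)/L(g_{i'})|\leqslant J.$$
For a given pair $(i,i')$ this holds for at most one $t$. Two generators of one test involve at most $\bar r$ views. There are therefore $O(ZV^{10\delta})$ possible pairs, and at most that many tests of this kind.

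4. Now count the tests all of whose generators are annihilated by $L$, assuming there is at least one. Fix a copy $b$ on which the restriction $L_b$ of $L$ satisfies $L_b(1)\ne0$. Proposition 3 with $\lambda=1$ gives a list assignment $S$. At most $V^{r\delta}Z$ tests consist entirely of views that are bad for $S$.

For a view $v$, let $Y_v$ be the set of $c\in\Omega$ such that $L_b$ is nonzero on some pattern setting $y_v=c$. This set does not depend on the test.

Suppose that a test under consideration contains a view $v=v_a$ whose $i$th component $(u,\varphi)$ is full. For every $\kappa\in\mathbb{N}_K$ there is $\sigma\in S(u)$ with $\varphi(\sigma)=\kappa$. Summation over $c$ shows that
$$L_b([x_u=\sigma]\,[y_v=c])\neq0$$
for some $c$. This pattern is not a generator of the test, so $c_i=\kappa$. Therefore $|Y_v|\geqslant K$.

Moreover, $\chi(t,c)=b_a$ for all $c\in Y_v$, since $L_b$ annihilates the generators. By Theorem 3, fewer than $2K$ tests $t$ make $\chi(t,\cdot)$ constant on $Y_v$. Summing over $v$ gives at most $2KV$ further tests.

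Altogether one can take $h+N=O(ZV^{(r+10)\delta})$. This is at most $T^\beta$ for sufficiently small $\delta$. ∎

**Theorem 5.** *Fix $0<\gamma<1/4$. Let $q(n)$ be a polynomial-time computable odd integer with $5\leqslant q(n)\leqslant n^\gamma$ for all large $n$. For $m=q(n)\,n$ points in general position in $\mathbb{Z}^n$, it is NP-hard to distinguish*
$$\mathrm{opt}(A,B)\leqslant3\qquad\text{from}\qquad\mathrm{opt}(A,B)=\mu(m,n).$$

*Proof.* Apply Proposition 4 with $r=1$ and $1/2<\beta<1-2\gamma$. Then apply Theorem 4 with $n=T$ and $\rho=q=q(n)$. Positive instances give $\mathrm{opt}\leqslant3$.

Since $q^2(h+N)\leqslant n$, inequality (2) gives, for negative instances,
$$\mathrm{opt}(A,B)\geqslant\frac{(q-1)n}{n+n/q}=\frac{q(q-1)}{q+1}>q-2.$$
Both $q$ and the optimum are odd, so the optimum is at least $q=\mu(m,n)$. Proposition 1 gives equality. ∎

**Theorem 6.** *For every rational $\alpha\in(0,1)$ there is a constant $q_\alpha$ with the following property. For every $\varepsilon\in(0,1)$, given $m$ points in general position in dimension $n=\lceil m^\alpha\rceil$, it is NP-hard to distinguish*
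$$\mathrm{opt}(A,B)\leqslant q_\alpha\qquad\text{from}\qquad\mathrm{sep}(A,B)\geqslant(1-\varepsilon)\frac mn.$$
*For $\alpha>1/2$ one can take $q_\alpha=3$.*

*Proof.* Choose $r$ and $\beta$ with $\bar r/(r+\bar r)<\beta<\alpha$, taking $r=1$ if $\alpha>1/2$. Apply Proposition 4, and then Theorem 4 with $\rho=\lceil2/\varepsilon\rceil$. Positive instances give $\mathrm{opt}\leqslant q_\alpha=2^{r+1}-1$. For negative instances use (2), noting that $m-T\geqslant(1-\varepsilon/2)m$ and $\rho(h+N)=o(n)$. ∎

COROLLARY 1. For every $\varepsilon>0$, the MASC and MASC-GP problems are NP-hard to approximate within $m^{1-\varepsilon}$. The same holds for the least number of first-layer neurons of a correct perceptron and for the least number of hyperplanes in polyhedral separability.

*Proof.* Take $\alpha<\varepsilon$ in Theorem 6. All these optima lie between $\mathrm{sep}(A,B)$ and $\mathrm{opt}(A,B)$. ∎

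## 5. The MASC-GP Problem: Three Members in Lower Dimensions

To obtain $q_\alpha=3$ for every $\alpha$, a test must have only two outcomes and still depend robustly on many views. For this purpose, take the sort function of Ambainis (2006) in the form
$$\psi(a,a',b,b')=\tfrac12(ab+ab'+a'b-a'b').$$
On $\{\pm1\}^4$ it equals $ab$ if $b=b'$, and $a'b$ otherwise. Let $F_0$ be the identity, and let $F_j$ be $\psi$ applied to four copies of $F_{j-1}$ on disjoint variables. Then $F_j$ has $4^j$ variables and degree $2^j$.

At least $3^j$ variables must be fixed to make $F_j$ constant; see O'Donnell *et al.* (2014). The use of such iterated functions to obtain matrices of low rank goes back to Nisan and Wigderson (1995). Here an algebraic form of this property is needed.

PROPOSITION 5. Let $I\subset\mathbb{N}_{4^j}$ with $|I|<3^j$, and let $\sigma\in\{\pm1\}$. Denote the variables in $I$ by $\xi$ and the others by $\zeta$. There is a map $\xi\mapsto\zeta(\xi)$ such that $F_j(\xi,\zeta(\xi))=\sigma$ and every indicator $[\zeta(\xi)=\zeta^0]$ is a polynomial in $\xi$ of degree at most $j2^{j-1}$.

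*Proof.* Any two arguments of $\psi$ can be set to signed copies of a third argument so as to force $\psi=\sigma$:

- for $a,a'$, take $a=a'=\sigma b$;
- for $b,b'$, take $b=b'=\sigma a$;
- for $a$ and one of $b,b'$, make $b=b'$ and $a=\sigma b$;
- for $a'$ and one of $b,b'$, make $b=-b'$ and $a'=\sigma b$.

Use induction on $j$; the case $j=0$ is trivial. Two of the four blocks of variables contain fewer than $3^{j-1}$ elements of $I$. In the other two blocks, set all variables $\zeta$ to $1$. The required third argument is then a function $f(\xi)$ of degree at most $2^{j-1}$.

In the first two blocks use the maps given by induction, with target signs determined by $f(\xi)$. Each resulting indicator is a sum of products of $(1\pm f)/2$ and two indicators of the preceding level. Its degree is at most $2^{j-1}+2(j-1)2^{j-2}=j2^{j-1}$. ∎

PROPOSITION 6. For every $\beta>0$, there is a randomized polynomial-time construction of a system with $T\geqslant\nu$ and $4N\leqslant T^\beta$. For positive instances the system is always 2-covered. For negative instances it is $3N$-scattered with probability at least $1/2$.

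*Proof.* 1. Put
$$r=4^j,\qquad s=3^j,\qquad D=2^j,\qquad e=j2^{j-1},\qquad\Delta=D+e,$$
where $j$ is a constant so large that $18\Delta<\beta s$. Apply Proposition 2 with $c_1=r+2$ and $\delta=1/(4r+4)$.

The ambient space consists of two copies of $\mathcal F(r+1,\Delta)$, indexed by $b=\pm1$, and $d=(1,1)$. By (3), $N\leqslant V^{3\Delta}$. Put $T=\lfloor V^{s/6}\rfloor$, so that $4N\leqslant T^\beta$.

A random test consists of views $v_1,\dots,v_r$ and maps $g_1,\dots,g_r\colon\Omega\to\{\pm1\}$, all uniform and independent. Write
$$G_a=\sum_{c\in\Omega}g_a(c)\,[y_{v_a}=c],\qquad G=(G_1,\dots,G_r).$$
The generators in copy $b$ are all the contradictory patterns and all the functions $\lambda\,(1-bF_j(G))$, where $\lambda$ is a pattern of type $(r,e)$. Let $p$ be the combination of all generators with independent uniform coefficients from $\mathbb{N}_{V^s}$. The system consists of $d$ and $T$ independent samples of $p$.

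For a positive instance, all generators are nonnegative at $(x^*,y^*)$, and those in copy $b=F_j(G(y^*))$ vanish there. So the system is 2-covered.

2. Let the instance be negative, and fix $L$ with $L(d)\neq0$. The aim is to prove that
$$\Pr\{L(p)=0\}\leqslant V^{-s/3}.\tag{5}$$
Choose a copy $b$ with $L_b(1)\ne0$. If $L_b$ is nonzero on some generator, then $L(p)=0$ has probability at most $V^{-s}$ over the coefficients. It remains to bound the probability that $L_b$ annihilates all generators. For this, one may assume that $L_b$ vanishes on the contradictory patterns.

Call a view *exceptional* if it is bad for $S_\lambda$ for some pattern $\lambda$ of type $(r-1,0)$ with $L_b(\lambda)\ne0$. There are at most $\nu^{2r-2}V^\delta\leqslant V^{1/2}$ exceptional views. Let $I$ be the set of positions $a$ for which $v_a$ is exceptional. Then
$$\Pr\{|I|\geqslant s\}\leqslant2^rV^{-s/2}.$$

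3. Fix the views, and suppose that $|I|<s$. Start with the empty pattern $\lambda_\kappa$ for every $\kappa\in\mathbb{N}_K$, and process the positions $a\notin I$ in turn.

For each surviving $\kappa$, the view $v_a$ has a component that is full for $S_{\lambda_\kappa}$. One component $(u,\varphi)$, with index $i_a$, serves at least a fraction $1/w$ of these $\kappa$. Discard the other values of $\kappa$. Extend each remaining $\lambda_\kappa$ by $x_u=\sigma$, where $\sigma\in S_{\lambda_\kappa}(u)$ and $\varphi(\sigma)=\kappa$.

At the end, at least $K/w^r\geqslant\log^2\nu$ patterns survive. Each has type $(r,0)$ and satisfies $L_b(\lambda_\kappa)\ne0$. Their choice does not depend on the maps $g_a$.

4. Fix the maps $g_a$ for $a\in I$, and write $G_I=(G_a)_{a\in I}$. Apply Proposition 5 with target sign $-b$. Its indicators sum to $1$. Hence for each surviving $\kappa$ there is $\zeta^\kappa$ such that the function
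$$\Phi_\kappa=\lambda_\kappa\,[\zeta(G_I)=\zeta^\kappa]\in\mathcal F(r,e)$$
satisfies $L_b(\Phi_\kappa)\ne0$. Consider
$$Q_\kappa=L_b\bigl(\Phi_\kappa\,(1-bF_j(G))\bigr)$$
as a polynomial in the remaining signs $g_a(c)$, $a\notin I$. If $L_b$ annihilates all generators, then every $Q_\kappa$ vanishes.

The polynomial $Q_\kappa$ is multilinear of degree at most $D$. It is nonzero, because for the constant maps $g_a\equiv\zeta^\kappa_a$ it equals $2L_b(\Phi_\kappa)$. A nonzero multilinear polynomial of degree at most $D$ is nonzero on at least a fraction $2^{-D}$ of the cube.

Furthermore, $Q_\kappa$ involves $g_a(c)$ only if $c_{i_a}=\kappa$, since otherwise the coefficient comes from contradictory patterns. So the $Q_\kappa$ depend on disjoint sets of signs. They all vanish with probability at most
$$(1-2^{-D})^{\log^2\nu}\leqslant V^{-s}.$$
Adding the three probability bounds proves (5).

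5. Suppose that the sampled system is not $3N$-scattered. Then more than $3N$ of the $p_t$ span a subspace not containing $d$. Choose a basis among them, with index set $X$; thus $|X|<N$.

For each such $X$, fix a functional $L_X$, depending only on the samples indexed by $X$, that vanishes on them and equals $1$ at $d$. For the chosen $X$, it vanishes on at least $2N$ other samples. There are at most $T^N$ sets $X$. By (5) and independence, the probability of this event is at most
$$T^N\,(TV^{-s/3})^{2N}\leqslant T^{-N}\leqslant\tfrac12.\qquad∎$$

**Theorem 7.** *Under randomized polynomial-time reductions that never err on positive instances, Theorem 6 holds with $q_\alpha=3$ for every rational $\alpha\in(0,1)$, and Theorem 5 holds for every $\gamma<1/2$.*

*Proof.* Repeat the two proofs with Proposition 6 in place of Proposition 4. Take $\beta<\alpha$ in the first case and $\beta<1-2\gamma$ in the second. ∎

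COROLLARY 2. Fix a rational $\alpha\in(0,1)$ and $\varepsilon>0$. In dimension $n=\lceil m^\alpha\rceil$, the MASC-GP problem has a polynomial-time algorithm with ratio $(1+o(1))\,m/(3n)$. It has none with ratio $(1-\varepsilon)\,m/(3n)$ unless $NP=ZPP$. For $\alpha>1/2$ it has none unless $P=NP$.

*Proof.* The algorithm was described after Proposition 1. An algorithm with the better ratio would distinguish the two cases of Theorems 6 and 7, applied with $\varepsilon/2$. In the randomized case this gives $NP\subseteq coRP$, and hence $NP=ZPP$. ∎

## 6. Conclusions

When the dimension grows as a power of $m$, the elementary construction of Proposition 1 has asymptotically the best worst-case guarantee attainable in polynomial time. In sufficiently high dimension its guarantee is exactly the best. Table 1 collects the results, with the new bounds in bold. The last two rows concern the odd numbers $q=q(n)$ of Theorem 5.

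Table 1. Approximability when the dimension is part of the input

| Problem | Attainable ratio | Unattainable ratio | Assumption |
|---|---|---|---|
| MASC, MASC-GP | $O(m)$ | $\boldsymbol{m^{1-\varepsilon}}$ | $P\ne NP$ |
| MASC-GP, $n=\lceil m^\alpha\rceil$, $\alpha>1/2$ | $(1+o(1))m/(3n)$ | $\boldsymbol{(1-\varepsilon)m/(3n)}$ | $P\ne NP$ |
| MASC-GP, $n=\lceil m^\alpha\rceil$, $\alpha>0$ | $(1+o(1))m/(3n)$ | $\boldsymbol{(1-\varepsilon)m/(3n)}$ | $NP\ne ZPP$ |
| MASC-GP, $m=qn$, $q\leqslant n^{1/4-\varepsilon}$ | $q/3$ | **any ratio below** $\boldsymbol{q/3}$ | $P\ne NP$ |
| MASC-GP, $m=qn$, $q\leqslant n^{1/2-\varepsilon}$ | $q/3$ | **any ratio below** $\boldsymbol{q/3}$ | $NP\ne ZPP$ |

The coordinates in (1) have polynomially many digits, so hardness in the strong sense is not claimed. The paper also leaves open the derandomization of Theorem 7 and the exact threshold in a fixed dimension.
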